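\documentclass[final]{siamltex}

\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\sgn}{\mathop{\rm sign}}

\title{An Exact Switch Point Reduction for Bang-Singular
Control Problems with Regular Extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Switch Point Algorithm optimizes the junction times in a prescribed
sequence of bang and singular arcs.
We construct a switch point problem that uses no information about the
optimal sequence.
The setting is a smooth control-affine system with independent, commuting
control fields, bounds on each control, and a well-posed two-point
boundary-value problem for the state.
On each interval of a fixed mesh, each control is allowed a bang arc,
a singular arc, and another bang arc.
When the mesh is fine enough, two moments per interval and control are global
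coordinates for this family, and they range over a compact convex set.
Suppose that the extremals below a given cost level are regular.
For one control, this means that at each double zero of the switching function,
the strict generalized Legendre--Clebsch condition holds and the singular
control lies strictly between its bounds; for several controls, a diagonal
dominance condition is also needed.
Then, for a small cutoff in the singular feedback and a sufficiently fine mesh,
the stationary points of the finite dimensional problem below that level are
exactly the Pontryagin extremals, and its local minimizers are exactly the
strong local minimizers.
Neither analyticity nor a second-order sufficient condition is assumed.
A variant with the same coordinates, but possibly more arcs, allows the
singular control to reach its bounds.
\end{abstract}

\begin{keywords}
Switch Point Algorithm, Singular Control, Bang-Bang Control,
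Boundary-value Problems, Finite Dimensional Reduction, Strong Local Optimality
\end{keywords}

\begin{AMS}
49K15, 49M05, 49M37, 65K05, 90C30
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{EXACT SWITCH POINT REDUCTION}{EXACT SWITCH POINT REDUCTION}

\section{Introduction}
The Switch Point Algorithm of Aghaee and Hager \cite{AghaeeHager21} treats a
bang-bang or singular control problem by optimizing the times at which one arc
ends and the next begins.
Hager \cite{Hager23} extends its derivative formula to states that are
determined by conditions at both ends of the time interval.
In both papers, the user supplies the sequence of arcs and a good estimate for
the switch points.
This leaves two questions: how to find the sequence, and whether a local
minimizer over the switch points is locally optimal among all controls.
We answer both, for problems with regular extremals, by exhibiting a single
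switch point problem that has the same stationary points and local minimizers
as the control problem.

The control problem is
\begin{equation}\label{CP}
\begin{array}{ll}
\min C(x(T)) \quad \mbox{subject to} &
\dot{x} = f(x) + \sum_{i=1}^m u_i g_i(x), \quad u \in \C{U}, \\[.05in]
& x_I (0) = \xi_I, \quad x_E (T) = \xi_E',
\end{array}
\end{equation}
where $x : [0,T] \rightarrow \mathbb{R}^n$, $\C{U}$ is the set of measurable
$u : [0,T] \rightarrow [-1,1]^m$, and $\xi_I$, $\xi_E'$ are given.
As in \cite{Hager23}, the index sets $I, E \subset \{1, \ldots, n\}$ satisfy
$|I| + |E| = n$.
Two assumptions are in force throughout the paper.

{\it Smoothness.}
The fields $f$ and $g_i$ are $C^3$, the objective is $C^2$, and
$[g_i, g_k] = 0$ for all $i$ and $k$, where
$[f,g] = (\nabla g) f - (\nabla f) g$.

{\it Solvability.}
There is a compact set $X$, on which the $g_i$ are linearly independent, such
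that for each $u \in \C{U}$ the boundary-value problem in (\ref{CP}) has exactly
one solution $x_u$ with values in $X$.
This solution stays in the interior of $X$.
If $\Phi$ is the fundamental matrix of the dynamics linearized along
$(x_u, u)$, with $\Phi(0)$ the identity, then the submatrix $\Phi_{EI^c}(T)$ is
invertible.

The last requirement is the invertibility condition of \cite{Hager23}, imposed
on the open-loop dynamics; it is void for an initial-value problem.
The bracket condition is void when $m = 1$.

The costate $p_u$ is the row vector that solves
\begin{equation}\label{p}
\dot{p} = -p \Big( \nabla f(x_u) + \sum_i u_i \nabla g_i(x_u) \Big), \quad
p_{I^c}(0) = 0, \quad p_{E^c}(T) = \nabla_{E^c} C(x_u(T)).
\end{equation}
The switching functions $\sigma_i = p g_i(x)$ satisfy
$\dot{\sigma}_i = p[f,g_i]$ and
\begin{equation}\label{sdd}
\ddot{\sigma} = A - Ru, \quad \mbox{where} \quad
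A_i = p[f,[f,g_i]], \quad R_{ik} = -p[g_k,[f,g_i]].
\end{equation}
A control is an {\it extremal} if it satisfies the minimum principle, that is,
$\sigma_i u_i = -|\sigma_i|$ almost everywhere for each $i$.

Fix $\tau \in \{0,1\}$; the main case is $\tau = 1$.
Let $Z(t) = \{k : \sigma_k(t) = 0\}$.
We call a control {\it regular} if
\begin{equation}\label{reg}
R_{ii} > \sum_{k \in Z(t), \, k \ne i} |R_{ik}| +
\tau \Big| A_i + \sum_{k \notin Z(t)} R_{ik} \sgn \sigma_k \Big|
\quad \mbox{whenever } \sigma_i(t) = \dot{\sigma}_i(t) = 0.
\end{equation}
For $m = 1$ and $\tau = 0$, this is the strict generalized Legendre--Clebsch
condition $R > 0$ at the double zeros of $\sigma$.
For $m = 1$ and $\tau = 1$, the singular control $A/R$ must also lie in $(-1,1)$
at those times.
The first sum matters only when another switching function vanishes at the
same time.

The switch point problem is easiest to describe when $m = \tau = 1$.
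Choose a cutoff $\epsilon > 0$ and a mesh $t_j = jh$, $h = T/N$.
Place two switch points $s_j \le s_j'$ in each interval $[t_j, t_{j+1}]$, and set
\begin{equation}\label{BSB}
u = \pm 1 \mbox{ on } (t_j, s_j), \quad
u = \frac{A}{\max\{R, \epsilon + |A|\}} \mbox{ on } (s_j, s_j'), \quad
u = \pm 1 \mbox{ on } (s_j', t_{j+1}).
\end{equation}
The signs are independent, and arcs may be empty.
The functions $A$ and $R$ are evaluated at the state and the true costate of $u$,
so $(x,p)$ solves a coupled boundary-value problem.
This use of the costate is proposed in \cite[Sect.~6]{Hager23}, and it is
essential here.
We minimize the cost over all controls obtained in this way.
The following results are proved, for any $m$.
\begin{enumerate}
\item
If $h \le c_0 \epsilon^4$, where $c_0$ depends only on the problem, then the
first two moments of the control on the mesh intervals are global coordinates
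for the family.
The cost becomes a Lipschitz function $V$ on an explicit compact convex subset
of $\mathbb{R}^{2mN}$ (Theorem~\ref{chart}).
\item
Suppose also that all extremals with cost at most $J_0$ are regular and that
$\epsilon$ is small.
Then, up to cost $J_0$, the stationary points of $V$ are exactly the extremals,
and the local minimizers of $V$ are exactly the strong local minimizers of
(\ref{CP}) (Theorem~\ref{global}).
Thus a fixed mesh gives no discretization error and no spurious solutions.
A version for an individual control needs only a quantitative form of
(\ref{reg}) along that control (Theorem~\ref{exact}).
\item
Under the same hypotheses, a descent method for $V$ approaches the set of
extremals from every starting point with cost at most $J_0$
(Theorem~\ref{descent}).
\end{enumerate}
With $\tau = 0$, the same results hold for a family that has the same
coordinates but may have more than three arcs in an interval.
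For one control, the only hypothesis on the extremals is then the strict
generalized Legendre--Clebsch condition.

For bang-bang extremals with simple switches, it is known that a second-order
condition on the switch points implies strong local optimality; see Agrachev,
Stefani, and Zezza \cite{ASZ02} and Maurer et al.\ \cite{Maurer05}.
For singular arcs in state feedback form, Vossen \cite{Vossen10} shows that an
extremal is stationary in the switch point problem for its own sequence of arcs,
and studies second-order conditions for that problem.
Optimality in that problem does not imply optimality in (\ref{CP}); an example
is given in Section~\ref{level}.
The sufficient conditions in \cite{ABDL12, PoggioliniStefani18} and the
convergence theory for shooting in \cite{ABM13} start from a given structure and
assume coercivity of an infinite dimensional quadratic form.
In recent work, Crow and Rao \cite{CrowRao26} adjoin the costate on the singular
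phases and prove that the optimal value is preserved when the prescribed phases
are those of a global solution.
Methods that search for the structure include mode insertion \cite{Axelsson08},
monotone structural evolution \cite{KorytowskiSzymkat16}, and adaptive
collocation \cite{PagerRao22}; they change the finite dimensional problem as
they proceed.
Felgenhauer \cite{Felgenhauer16} recovers a bang-singular-bang structure on a
fixed mesh with an error of order $h$.

Our reduction is modeled on the broken geodesics of Morse theory
\cite[\S 16]{Milnor63} and on the reduction of Amann and Zehnder
\cite{AmannZehnder80}.
An exact reduction for a different class, waypoint problems for feedback
linearizable systems, appears in \cite{Yang26}.
The passage from a control to its primitive goes back to Goh \cite{Goh66}, and
the moment set is that of the Markov problem \cite{KreinNudelman77}.

The paper is organized in the following way.
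Section~\ref{projection} studies a projection on one mesh interval.
Sections~\ref{control} and \ref{moments} establish stability with respect to the
control and to the moments.
Section~\ref{local} compares the two problems at an individual control, and
Section~\ref{level} compares them on a level set of the cost.
Section~\ref{algorithms} gives the descent method.

{\bf Notation and Terminology.}
We write $J(u) = C(x_u(T))$ and $z_u = (x_u, p_u)$, and $\sigma_u$ is the vector
of switching functions for $u$.
The $L^2$ inner product is $\langle \cdot, \cdot \rangle$, the $L^1$ norm is
$\|\cdot\|_1$, and $e^+$ and $e^-$ are the positive and negative parts of $e$.
The set $\C{U}$ carries the metric
\[
d(u,v) = \max_{i,t} \Big| \int_0^t (u_i - v_i) \Big| ,
\]
which induces the weak$^*$ topology and makes $\C{U}$ compact.
A control $u$ is a {\it strong local minimizer} if it is optimal among the
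feasible pairs whose states are uniformly close to $x_u$; it is {\it strict} if
it is the only such optimal control.
The mesh intervals are $\Omega_j = [t_j, t_{j+1}]$, $0 \le j < N$.
Always $0 < \epsilon \le 1$ and $h \le 1/5$.
The generic constant $c$ and the constants $c_0$, $c_1$, $c_2$ are positive and
depend only on the data in (\ref{CP}) and on $X$.
The constant $c_0$ is decreased finitely many times in the course of the paper.

\section{A Projection Result}
\label{projection}
In this section the interval is $[0,h]$, and a control is a scalar function $w$
with $|w| \le 1$.
Its primitive and its moments are
\[
y(t) = \int_0^t w, \qquad a = y(h), \qquad
b = \int_0^h y = \int_0^h (h-t) w(t) \, dt .
\]
Let $K_a$ be the set of primitives with first moment $a$, and let $K_{a,b}$ be
the set with moments $(a,b)$.
The smallest and largest elements of $K_a$ are
\[
\underline{y}_a(t) = \max\{-t, \, a-h+t\} \quad \mbox{and} \quad
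\overline{y}_a(t) = \min\{t, \, a+h-t\},
\]
and their integrals are $b_-(a)$ and $b_+(a)$, where
$b_\pm(a) = ah/2 \pm (h^2-a^2)/4$.
Hence the moments fill the compact convex set
\[
D = \{ (a,b) : b_-(a) \le b \le b_+(a) \}.
\]
Observe that $|b_\pm'(a)| \le h$, and that $K_{a,b}$ has only one element when
$b = b_\pm(a)$.

Let $P_a$ and $P_{a,b}$ be the $L^2$ projections onto $K_a$ and $K_{a,b}$, and
let $\psi$ be continuous.
The integral of $P_a(\psi + \lambda)$ is continuous in $\lambda \in \mathbb{R}$.
It equals $b_+(a)$ when $\psi + \lambda \ge \overline{y}_a$ and $b_-(a)$ when
$\psi + \lambda \le \underline{y}_a$, so it equals $b$ for some $\lambda$.
Constants are orthogonal to differences of elements of $K_{a,b}$.
Therefore
\begin{equation}\label{shift}
P_{a,b} \psi = P_a (\psi + \lambda) \quad \mbox{for some } \lambda \in \mathbb{R}.
\end{equation}
We measure changes in the projection with the norm
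\[
\|e\|_* = \max \Big\{ \int e^+, \int e^- \Big\}
= \frac{1}{2} \Big( \|e\|_1 + \Big| \int e \Big| \Big),
\]
which lies between $\|e\|_1/2$ and $\|e\|_1$.
The next proof uses a truncation familiar from $L^1$ estimates for elliptic
equations \cite{BrezisStrauss73}.

\begin{proposition}\label{proj}
If $\psi$ and $\psi'$ are continuous and $(a,b), (a',b') \in D$, then
\[
\|P_{a,b} \psi - P_{a',b'} \psi'\|_* \le
\|\psi - \psi'\|_* + h|a-a'| + |b-b'| .
\]
\end{proposition}
\begin{proof}
By (\ref{shift}), the two projections are $y = P_a(\psi+\lambda)$ and
$y' = P_{a'}(\psi'+\lambda')$.
By symmetry, assume that $\lambda \le \lambda'$.
Put $\delta = |a-a'|$, and for $\eta > 0$ define
$e = \min\{\eta, (y-y'-\delta)^+\}$.
This function vanishes at both endpoints, and almost everywhere its derivative
is either $0$ or $\dot{y} - \dot{y}'$.
Hence $y - e \in K_a$ and $y' + e \in K_{a'}$.
Insert these functions in the variational inequalities for the projections and
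add to obtain
\[
\int (y-y') e \le \int (\psi - \psi' + \lambda - \lambda') e
\le \eta \|\psi - \psi'\|_* .
\]
Divide by $\eta$ and let $\eta$ tend to zero.
The integral of $y - y'$ over $\{y - y' > \delta\}$ is at most
$\|\psi-\psi'\|_*$, so $\int (y-y')^+ \le \|\psi-\psi'\|_* + h\delta$.
Finally, $\int (y-y')^- = \int (y-y')^+ - (b-b')$.
\end{proof}

\begin{lemma}\label{cell}
Let $w$ have primitive $y$ and moments $(a,b)$, let $\rho \in C^1[0,h]$, and let
$\omega > 0$.
The following are equivalent:
\begin{itemize}
\item[{\rm (i)}]
$w$ minimizes $\langle \rho, \cdot \rangle$ over the controls with moments $(a,b)$.
\item[{\rm (ii)}]
$y = P_{a,b}(y + \dot{\rho}/\omega)$.
\item[{\rm (iii)}]
$(\rho - \ell) w = -|\rho - \ell|$ almost everywhere, for some affine function $\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\tilde{w}$ has primitive $\tilde{y} \in K_a$, then
$\langle \rho, \tilde{w} - w \rangle = -\langle \dot{\rho}, \tilde{y} - y \rangle$.
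Thus (i) is the variational inequality for (ii).
Since $\langle \ell, \cdot \rangle$ depends only on the moments, (iii) implies (i).

If (ii) holds, then by (\ref{shift}), $w$ minimizes
$\langle \rho_1, \cdot \rangle$ over the controls with first moment $a$, where
$\rho_1(t) = \rho(t) + \omega \lambda t$.
Choose $\kappa$ such that
\[
\mbox{meas}\{\rho_1 < \kappa\} \le (h+a)/2 \le \mbox{meas}\{\rho_1 \le \kappa\}.
\]
Some control $\tilde{w}$ with first moment $a$ then attains the pointwise lower
bound $(\rho_1 - \kappa) \tilde{w} = -|\rho_1 - \kappa|$.
The minimizer $w$ must attain it too, which gives (iii).
\end{proof}

\section{Stability with Respect to the Control}
\label{control}
Since $p(0) = p(T)\Phi(T)$, the boundary conditions in (\ref{p}) reduce to
\[
p_E(T) \Phi_{EI^c}(T) = -\nabla_{E^c} C(x_u(T)) \Phi_{E^c I^c}(T).
\]
By Solvability, the costate exists and is unique.
We need to bound changes in the state and costate by the primitive of the change
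in the control.

\begin{lemma}\label{stable}
The functions $z_u$, $u \in \C{U}$, are uniformly bounded and uniformly Lipschitz
in $t$.
If $u, v \in \C{U}$ and $Y(t) = \int_0^t (u-v)$, then
\begin{eqnarray}
|z_u(t) - z_v(t)| &\le& c \, ( |Y(t)| + |Y(T)| + \|Y\|_1 ), \label{zlip} \\
|J(v) - J(u) - \langle \sigma_u, v-u \rangle| &\le&
c \, d(u,v) ( |Y(T)| + \|Y\|_1 ). \label{taylor}
\end{eqnarray}
\end{lemma}
\begin{proof}
Suppose that $u^\nu \rightarrow u$ in $\C{U}$.
The states lie in $X$ and are uniformly Lipschitz.
Since the dynamics are affine in the control, any uniform limit of a subsequence
solves the boundary-value problem for $u$, and so equals $x_u$.
Hence $x_u$ is continuous in $u$.
The same argument applies to $\Phi$, and the formula above gives the continuity
of $p_u$.
The first assertion follows from the compactness of $\C{U}$.

Write the coupled problem as $\dot{z} = F_0(z) + F_1(z)u$, $B(z(0),z(T)) = 0$.
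Its linearization at $z_u$ has only the zero solution: the state part vanishes
by Solvability, and then the costate part vanishes by uniqueness.
The shooting matrix of this linear problem is continuous in $u$, so its inverse
is bounded on $\C{U}$.
The difference $e = z_u - z_v$ satisfies
\[
\dot{e} = M(t) e + F_1(z_v)(u-v), \qquad B_0 e(0) + B_1 e(T) = 0,
\]
where $M$, $B_0$, and $B_1$ are Jacobians of $F_0 + F_1 u$ and $B$, averaged over
the segment from $z_v$ to $z_u$.
Consequently, $\zeta = e - F_1(z_v) Y$ satisfies
\[
\dot{\zeta} = M \zeta + \Big( M F_1(z_v) - \frac{d}{dt} F_1(z_v) \Big) Y, \qquad
B_0 \zeta(0) + B_1 \zeta(T) = -B_1 F_1(z_v(T)) Y(T).
\]
By the uniform continuity of $u \mapsto z_u$, the shooting matrix of this problem
has a uniformly bounded inverse when $d(u,v)$ is below a fixed threshold.
Thus $|\zeta(t)| \le c(|Y(T)| + \|Y\|_1)$, which gives (\ref{zlip}).
For general $u$ and $v$, divide the segment between them into short equal pieces
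and add the estimates.

Next let $e = x_v - x_u$, which is $O(\|v-u\|_1)$ by (\ref{zlip}).
The costate equation gives
\[
\frac{d}{dt}(p_u e) = \sigma_u \cdot (v-u) + O(|e|^2 + |e||v-u|),
\]
while $p_u(0)e(0) = 0$ and $p_u(T)e(T) = \nabla C(x_u(T)) e(T)$.
It follows that $J(v) - J(u) = \langle \sigma_u, v-u \rangle + O(\|v-u\|_1^2)$.
Integrating along the segment from $u$ to $v$, we find
\[
J(v) - J(u) - \langle \sigma_u, v-u \rangle =
\int_0^1 \langle \sigma_{u + \lambda(v-u)} - \sigma_u, v-u \rangle \, d\lambda .
\]
Both $\sigma$ and $\dot{\sigma}$ are smooth functions of $z$ alone.
By (\ref{zlip}), the difference of switching functions is at most $c\,d(u,v)$ in
the $C^1$ norm.
An integration by parts in $t$ yields (\ref{taylor}).
\end{proof}

Since the $g_i$ are independent, the continuous map $u \mapsto x_u$ is
one-to-one, and hence a homeomorphism onto its image.
Any feasible state close to $x_u$ lies in $X$.
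The strong local minimizers are therefore the local minimizers of $J$ in the
metric $d$.
By (\ref{taylor}), they are extremals.

\section{Stability with Respect to the Moments}
\label{moments}
We first modify $A$ and $R$ so that the singular feedback is defined everywhere.
Let
\[
\theta_k = (\sgn \sigma_k) \min\{1, (|\sigma_k|/\epsilon - 3)^+\},
\]
which is $0$ for $|\sigma_k| \le 3\epsilon$ and $\sgn \sigma_k$ for
$|\sigma_k| \ge 4\epsilon$.
Define
\begin{equation}\label{hat}
\begin{array}{ll}
\hat{A}_i = A_i + \sum_{k \ne i} R_{ik} \theta_k, &
\hat{R}_{ik} = (1 - |\theta_k|) R_{ik} \quad (k \ne i), \\[.08in]
\Gamma_i = R_{ii} - \tau |\hat{A}_i| - \sum_{k \ne i} |\hat{R}_{ik}|, \quad &
\hat{R}_{ii} = R_{ii} + (\epsilon - \Gamma_i)^+ .
\end{array}
\end{equation}
The first line replaces $u_k$ by $-\sgn \sigma_k$ where $\sigma_k$ is far from
zero.
The second line ensures that
\begin{equation}\label{dominant}
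\hat{R}_{ii} \ge \epsilon + \tau |\hat{A}_i| + \sum_{k \ne i} |\hat{R}_{ik}| .
\end{equation}
On a ball containing all the $z_u(t)$, the functions of $z$ in (\ref{hat}) are
bounded by $c$ and have Lipschitz constant $c/\epsilon$.

Let $\C{M}$ be the set of $u \in \C{U}$ such that for every $i$ and $j$ there is
a function $\rho \in W^{2,\infty}(\Omega_j)$ with
\begin{equation}\label{M}
\ddot{\rho} = (\hat{A}(z_u) - \hat{R}(z_u) u)_i \quad \mbox{and} \quad
\rho u_i = -|\rho| \quad \mbox{almost everywhere on } \Omega_j .
\end{equation}
The switch point problem is
\begin{equation}\label{SP}
\min J(u) \quad \mbox{subject to} \quad u \in \C{M}.
\end{equation}
The name is justified by the following description, which reduces to (\ref{BSB})
when $m = 1$.

\begin{lemma}\label{arcs}
Let $\tau = 1$ and $u \in \C{U}$.
A function $\rho$ as in $(\ref{M})$ exists if and only if there are
$s \le s'$ in $\Omega_j$ such that $u_i$ is constant, with value $1$ or $-1$, on
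each of $(t_j,s)$ and $(s',t_{j+1})$, while $(\hat{A} - \hat{R}u)_i = 0$ on
$(s,s')$.
\end{lemma}
\begin{proof}
By (\ref{dominant}), $u_i (\hat{A} - \hat{R}u)_i < 0$ whenever $|u_i| = 1$.
If (\ref{M}) holds, then $\rho \ddot{\rho} \ge 0$, so $\rho^2$ is convex.
The zero set of $\rho$ is therefore empty or an interval $[s,s']$, and $u_i$ has
the stated form.
Conversely, solve the differential equation in (\ref{M}) with
$\rho(s) = \dot{\rho}(s) = 0$.
Then $\rho = 0$ on $[s,s']$, and on each outer arc $\ddot{\rho}$ and $\rho$ have
the sign of $-u_i$.
\end{proof}

Suppose that $\tau = 1$, that the components in a set $S$ are on their middle
arcs, and that the others equal $\pm 1$.
By (\ref{dominant}), the equations $(\hat{A} - \hat{R}u)_S = 0$ determine $u_S$
as a Lipschitz function of $(x,p)$.
This feedback is always admissible: if the largest $|u_i|$, $i \in S$, were at
least $1$, then the $i$-th equation would give
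$\hat{R}_{ii}|u_i| \le (\hat{R}_{ii} - \epsilon)|u_i|$.
Thus (\ref{SP}) has $2mN$ switch points and a feedback of the kind considered in
\cite[Sect.~6]{Hager23}.

We do not claim that the coupled boundary-value problem is uniquely solvable for
given switch points.
It is uniquely solvable when the moments are given instead.
For $v \in L^\infty$, let $y_{ij}(v)$ be the primitive of $v_i$ on $\Omega_j$ that
vanishes at $t_j$, and let $a_{ij}(v)$ and $b_{ij}(v)$ be the moments.
Collect them in a vector $\mu(v)$, and define
\[
\|\mu\| = \sum_{i,j} (|a_{ij}| + |b_{ij}|), \qquad
\|v\|_h = \sum_j \Big( \max_i |a_{ij}(v)| + \max_i \|y_{ij}(v)\|_* \Big).
\]
The moments of the controls in $\C{U}$ fill $\C{D} = D^{mN}$.
By compactness, $\|\cdot\|_h$ and $d$ induce the same topology on $\C{U}$.
With $Y$ as in Lemma~\ref{stable} and $t \in \Omega_j$, the definitions give
\begin{equation}\label{norms}
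\begin{array}{c}
|Y_i(t)| \le \|u-v\|_h + |y_{ij}(u-v)(t)|, \qquad
|Y(T)| + \|Y\|_1 \le c \|u-v\|_h, \\[.08in]
d(u,v) \le 2h + \sum_{i,j} |a_{ij}(u-v)| .
\end{array}
\end{equation}

\begin{theorem}\label{chart}
Suppose that Smoothness and Solvability hold.
There is $c_0 > 0$ such that if $h \le c_0 \epsilon^4$, then each
$\mu \in \C{D}$ is the moment vector of exactly one control $u_\mu \in \C{M}$.
Moreover,
\begin{equation}\label{mulip}
\|u_\mu - u_{\mu'}\|_h \le (c/\epsilon) \|\mu - \mu'\| .
\end{equation}
Hence $\mu \mapsto u_\mu$ is a homeomorphism from $\C{D}$ onto $\C{M}$, and
$V(\mu) := J(u_\mu)$ is Lipschitz continuous.
\end{theorem}
\begin{proof}
For $u \in \C{U}$ and $t \in \Omega_j$, set
$\omega_{ij} = \hat{R}_{ii}(z_u(t_j))$ and
\begin{equation}\label{psi}
\psi_{ij}(u)(t) = y_{ij}(u)(t) +
\frac{1}{\omega_{ij}} \int_{t_j}^t (\hat{A}(z_u) - \hat{R}(z_u)u)_i .
\end{equation}
Let $\C{T}_\mu u \in \C{U}$ be the control whose primitives are
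$P_{a_{ij},b_{ij}} \psi_{ij}(u)$, where $(a_{ij},b_{ij})$ are the entries of $\mu$.
By the equivalence of (ii) and (iii) in Lemma~\ref{cell}, the fixed points of
$\C{T}_\mu$ are the elements of $\C{M}$ with moments $\mu$.
We show that $\C{T}_\mu$ is a contraction.

Fix $j$, and write $\psi_{ij}(u)(t) = \int_{t_j}^t (\alpha^u + \beta^u u)_i$, where
\[
\alpha_i^u = \hat{A}_i(z_u)/\omega_{ij}, \qquad
\beta_{ik}^u = \delta_{ik} - \hat{R}_{ik}(z_u)/\omega_{ij},
\]
and $\delta_{ik}$ is the Kronecker delta.
Since $\beta_{ii}^u(t_j) = 0$ and $\epsilon \le \omega_{ij} \le c$, it follows from
(\ref{dominant}) and the Lipschitz bounds for (\ref{hat}) that
\begin{equation}\label{beta}
\tau |\alpha_i^u(t_j)| + \sum_k |\beta_{ik}^u(t_j)| \le 1 - \epsilon/c, \qquad
|\dot{\alpha}^u| + |\dot{\beta}^u| \le c\epsilon^{-2},
\end{equation}
and
\[
|\alpha^u - \alpha^v|(t) + |\beta^u - \beta^v|(t) \le
c \epsilon^{-3} ( |z_u - z_v|(t) + |z_u - z_v|(t_j) ).
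\]
Let $y$ be the vector with components $y_{kj}(u-v)$, and put
$q_j = \max_k \|y_k\|_*$.
The difference $\psi_{ij}(u) - \psi_{ij}(v)$ is the $i$-th component of
\[
\beta^v(t_j) y(t) + \int_{t_j}^t (\beta^v - \beta^v(t_j)) \dot{y}
+ \int_{t_j}^t \big( \alpha^u - \alpha^v + (\beta^u - \beta^v) u \big).
\]
In the norm $\|\cdot\|_*$, the first term contributes at most
$(1 - \epsilon/c) q_j$.
After an integration by parts, the second contributes at most
$ch\epsilon^{-2} q_j$.
By (\ref{zlip}) and (\ref{norms}), the third is bounded pointwise by
$c\epsilon^{-3}(q_j + h\|u-v\|_h)$, so it contributes at most $h$ times this
quantity.
Apply Proposition~\ref{proj}, maximize over $i$, and sum over $j$.
Since $Nh = T$, we obtain
\begin{equation}\label{contract}
\|\C{T}_\mu u - \C{T}_{\mu'} v\|_h \le
(1 - \epsilon/c + ch\epsilon^{-3}) \|u-v\|_h + 2\|\mu - \mu'\| .
\end{equation}
When $c_0$ is small, the factor is at most $1 - \epsilon/(2c)$.
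The space $\C{U}$ is compact, hence complete, in $\|\cdot\|_h$.
The contraction principle gives $u_\mu$, and (\ref{contract}) gives (\ref{mulip}).
The inverse map $u \mapsto \mu(u)$ is continuous.
Finally, $|J(u) - J(v)| \le c\|u-v\|_h$ by (\ref{taylor}), (\ref{norms}), and an
integration by parts.
\end{proof}

From now on, $h \le c_0 \epsilon^4$.
Problem (\ref{SP}) is the minimization of $V$ over $\C{D}$.
Since $V$ is only known to be Lipschitz, we measure stationarity by the steepest
rate of descent,
\[
|\nabla V|(\mu) = \limsup_{\mu' \rightarrow \mu, \; \mu' \in \C{D}}
\frac{(V(\mu) - V(\mu'))^+}{\|\mu - \mu'\|} ,
\]
and we call $\mu$ {\it stationary} if $|\nabla V|(\mu) = 0$.

An approximate gradient is available everywhere.
Let $\sigma$ be the switching function of $u_\mu$, and let $\gamma$ be the vector
whose $(i,j)$ block is $(\sigma_i(t_{j+1}), -\dot{\sigma}_i(t_{j+1}))$.
For any $v$,
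\begin{equation}\label{parts}
\int_{\Omega_j} \sigma_i v_i =
\sigma_i(t_{j+1}) a_{ij}(v) - \int_{\Omega_j} \dot{\sigma}_i y_{ij}(v).
\end{equation}
Since $\ddot{\sigma}$ is bounded, it follows that
\begin{equation}\label{gamma}
|\langle \sigma, v \rangle - \gamma \cdot \mu(v)| \le ch\|v\|_h .
\end{equation}
Take $v = u_{\mu'} - u_\mu$ and use (\ref{taylor}), (\ref{norms}), and
(\ref{mulip}) to obtain
\begin{equation}\label{Vexp}
|V(\mu') - V(\mu) - \gamma \cdot (\mu' - \mu)| \le
(c/\epsilon) (h + \|\mu' - \mu\|) \|\mu' - \mu\| .
\end{equation}

\section{Extremals and Local Minimizers}
\label{local}
The estimate (\ref{Vexp}) contains an error of order $h$, as an ordinary
discretization would.
We now show that this error does not affect the stationary points.
A control is {\it $\epsilon$-regular} if, along its state and costate,
\begin{equation}\label{ereg}
\max\{ |\sigma_i(t)|, \, |\dot{\sigma}_i(t)|, \, \Gamma_i(t) \} \ge 2\epsilon
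\quad \mbox{for all } i \mbox{ and } t.
\end{equation}
This condition can be checked on a computed solution.
By Lemma~\ref{compact} below, a regular control is $\epsilon$-regular for all
small $\epsilon$.

Fix $u \in \C{U}$, and use its switching function to classify the pairs $(i,j)$.
A pair has type~1 if $|\sigma_i(t_j)| \ge 2\epsilon$, type~2 if it is not of
type~1 and $|\dot{\sigma}_i(t_j)| \ge 2\epsilon$, and type~3 otherwise.
Let $r = c_1 \epsilon^2$, and take $c_0$ small enough that $3h \le r$.
By Lemma~\ref{stable}, $c_1$ can be chosen so that whenever $d(u,w) \le r$, the
values of $\sigma_i$, $\dot{\sigma}_i$, and $\Gamma_i$ along $w$ on $\Omega_j$
are within $\epsilon$ of their values along $u$ at $t_j$.
Along any such $w$, the following hold on $\Omega_j$:
\begin{itemize}
\item
For type 1, $|\sigma_i| \ge \epsilon$, with the same sign as for $u$.
\item
For type 2, $|\dot{\sigma}_i| \ge \epsilon$, with the same sign as for $u$, and
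$\theta_i = 0$.
\item
For type 3, $\theta_i = 0$.
If $u$ is $\epsilon$-regular, then also $\hat{R}_{ii} = R_{ii}$.
\end{itemize}

Define $\pi : \C{D} \rightarrow \C{D}$ block by block.
A block of type~1 is replaced by the moments of the constant
$e_{ij} = -\sgn \sigma_i(t_j)$.
A block $(a,b)$ of type~2 is replaced by $(a, b_\pm(a))$, where the sign is that
of $\dot{\sigma}_i(t_j)$.
A block of type~3 is unchanged.
The map $\pi$ depends on $u$ and has Lipschitz constant $1+h$.
For $v \in \C{U}$, put
\[
\Delta(v) = \sum_{\rm type\ 1} \int_{\Omega_j} |v_i - e_{ij}|
= \sum_{\rm type\ 1} (h - e_{ij} a_{ij}(v)).
\]

Suppose that $u$ is $\epsilon$-regular, $d(u,w) \le r$, and $\Delta(w) = 0$.
Along $w$ we then have $\theta_k = -|\theta_k| w_k$ for every $k$, since
$w_k = -\sgn \sigma_k$ for pairs of type~1 and $\theta_k = 0$ for the others.
Substitution in (\ref{hat}) shows that along $w$,
\begin{equation}\label{agree}
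(\hat{A} - \hat{R}w)_i = (A - Rw)_i = \ddot{\sigma}_i
\quad \mbox{on } \Omega_j \mbox{ if } (i,j) \mbox{ has type 3}.
\end{equation}

To compare an arbitrary control $v$ with an element of $\C{M}$, we minimize the
cost while holding some of the moments of $v$ fixed.
Let $\C{W}(v)$ be the set of $w \in \C{U}$ such that
\[
\begin{array}{ll}
e_{ij} a_{ij}(w) \ge e_{ij} a_{ij}(v) & \mbox{for type 1}, \\
a_{ij}(w) = a_{ij}(v) & \mbox{for type 2}, \\
a_{ij}(w) = a_{ij}(v) \mbox{ and } b_{ij}(w) = b_{ij}(v) \quad & \mbox{for type 3}.
\end{array}
\]
This set is compact and convex, and it contains $v$.
The moment constraints change the switching function only by an affine function
on each interval.
They leave its second derivative, and hence the singular feedback, unchanged.

\begin{lemma}\label{identify}
Let $u$ be $\epsilon$-regular and $v \in \C{U}$.
If $w \in \C{W}(v)$, $d(u,w) \le r$, and $w$ minimizes
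$\langle \sigma_w, \cdot \rangle$ over $\C{W}(v)$, then $w = u_{\pi(\mu(v))}$.
\end{lemma}
\begin{proof}
The linear minimization separates over the pairs $(i,j)$.
For type~1, its only solution is $w_i = e_{ij}$.
For type~2, the identity (\ref{parts}), applied to $\sigma_w$, shows that the
primitive of $w_i$ is $\overline{y}_a$ if $\dot{\sigma}_i > 0$ and
$\underline{y}_a$ if $\dot{\sigma}_i < 0$, where $a = a_{ij}(v)$.
Hence $\mu(w) = \pi(\mu(v))$ and $\Delta(w) = 0$.

It remains to verify (\ref{M}).
For types 1 and 2, $w_i$ is the only control with its moments.
Part (i) of Lemma~\ref{cell} then holds for every $\rho$, and part (iii) gives
(\ref{M}).
For type~3, part (i) holds with $\rho$ equal to the $i$-th switching function of
$w$, and (\ref{M}) follows from part (iii) and (\ref{agree}).
Thus $w \in \C{M}$, and Theorem~\ref{chart} identifies $w$.
\end{proof}

\begin{lemma}\label{compare}
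Let $u$ be $\epsilon$-regular.
If $v \in \C{U}$ and $d(u,v) + \Delta(v) + 2h \le r$, then
\[
V(\pi(\mu(v))) \le J(v),
\]
with equality only when $v = u_{\pi(\mu(v))}$.
\end{lemma}
\begin{proof}
Let $w$ be any minimizer of $J$ over the compact set $\C{W}(v)$.
The constraints imply that $\sum |a_{ij}(w-v)| \le \Delta(v)$, so
$d(u,w) \le r$ by (\ref{norms}).
Since $\C{W}(v)$ is convex, (\ref{taylor}) shows that $w$ minimizes
$\langle \sigma_w, \cdot \rangle$ over $\C{W}(v)$.
By Lemma~\ref{identify}, $w = u_{\pi(\mu(v))}$.
This control is therefore the unique minimizer of $J$ over a set that contains $v$.
\end{proof}

\begin{theorem}\label{exact}
Suppose that Smoothness and Solvability hold, $h \le c_0\epsilon^4$, and
$u \in \C{U}$ is $\epsilon$-regular.
Let $\mu = \mu(u)$.
\begin{itemize}
\item[{\rm (a)}]
If $u \in \C{M}$ and $|\nabla V|(\mu) < \epsilon/2$, then for every $i$,
\begin{equation}\label{residual}
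\sigma_i u_i + |\sigma_i| \le 3 |\nabla V|(\mu) \quad \mbox{almost everywhere.}
\end{equation}
\item[{\rm (b)}]
The control $u$ is an extremal if and only if $u \in \C{M}$ and $\mu$ is
stationary for $V$.
\item[{\rm (c)}]
The control $u$ is a strong local minimizer of $(\ref{CP})$ if and only if
$u \in \C{M}$ and $\mu$ is a local minimizer of $V$ on $\C{D}$.
The same holds for strict minimizers.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We first show that $\delta = \pi(\mu) - \mu$ is zero.
Denote a block of $\delta$ by $(\delta a, \delta b)$.
For type~2, $\delta a = 0$ and $\delta b$ has the sign of $\dot{\sigma}_i$, so the
block contributes at most $-\epsilon |\delta b|$ to $\gamma \cdot \delta$.
For type~1, the block consists of the moments of $e_{ij} - u_i$, a function with
the sign of $-\sigma_i$.
Hence $|\delta b| \le h |\delta a|$, and the contribution is at most
$-(\epsilon - ch)|\delta a|$.
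Altogether, $\gamma \cdot \delta \le -(\epsilon - ch)\|\delta\|$.
If $\delta \ne 0$, apply (\ref{Vexp}) with $\mu' = \mu + \lambda \delta$ and let
$\lambda$ decrease to zero.
For small $c_0$, this gives
$|\nabla V|(\mu) \ge \epsilon - ch/\epsilon \ge \epsilon/2$, contrary to the
hypothesis.
Therefore
\begin{equation}\label{fixed}
\pi(\mu) = \mu \quad \mbox{and} \quad \Delta(u) = 0.
\end{equation}

Now suppose that $\sigma_i u_i + |\sigma_i| > \eta > 0$ on a set $S$ of measure
$|S| > 0$.
Let $w$ agree with $u$, except that $w_i = -\sgn \sigma_i$ on $S$.
Put $v_\lambda = u + \lambda(w-u)$ and $\mu_\lambda = \pi(\mu(v_\lambda))$.
By (\ref{fixed}), Lemma~\ref{compare} applies for small $\lambda > 0$.
Together with (\ref{taylor}), it gives
\[
V(\mu_\lambda) \le J(v_\lambda) \le V(\mu) - \lambda \eta |S| + c\lambda^2 .
\]
Also by (\ref{fixed}),
\[
\|\mu_\lambda - \mu\| \le (1+h) \|\mu(v_\lambda) - \mu\|
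\le 2(1+h)^2 \lambda |S| \le 3 \lambda |S| .
\]
Hence $|\nabla V|(\mu) \ge \eta/3$, which proves (\ref{residual}).

(b) If $u \in \C{M}$ and $\mu$ is stationary, then $u$ is an extremal by (a).
Conversely, an extremal minimizes $\langle \sigma_u, \cdot \rangle$ over $\C{U}$.
Lemma~\ref{identify} with $w = v = u$ shows that $u \in \C{M}$.
Since $\langle \sigma_u, u_{\mu'} - u \rangle \ge 0$, it follows from
(\ref{taylor}), (\ref{norms}), and (\ref{mulip}) that
\[
V(\mu') - V(\mu) \ge -(c/\epsilon) \, d(u, u_{\mu'}) \|\mu' - \mu\| .
\]
The distance $d(u,u_{\mu'})$ tends to zero as $\mu'$ tends to $\mu$, so $\mu$ is
stationary.

(c) A strong local minimizer is an extremal, so it lies in $\C{M}$ by (b).
Since $\mu' \mapsto u_{\mu'}$ is continuous and one-to-one, $\mu$ is a local
minimizer of $V$, and it is strict if $u$ is.
Conversely, let $u \in \C{M}$ and let $\mu$ be a local minimizer of $V$.
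Then $\mu$ is stationary, and (\ref{fixed}) holds.
As $v$ tends to $u$ in $\C{U}$, we have $\Delta(v) \rightarrow 0$ and
$\pi(\mu(v)) \rightarrow \mu$.
By Lemma~\ref{compare},
\[
J(v) \ge V(\pi(\mu(v))) \ge V(\mu) = J(u)
\]
for all $v$ near $u$.
If $\mu$ is strict and $J(v) = J(u)$, then $\pi(\mu(v)) = \mu$, and the equality
case of Lemma~\ref{compare} gives $v = u$.
\end{proof}

The left side of (\ref{residual}) is the amount by which the Hamiltonian can be
reduced by changing $u_i$.
The bound contains no term that depends on the mesh.

\section{Exactness on a Level Set}
\label{level}
To remove the hypothesis on the individual control, we show that stationary
points of $V$ are close to extremals and inherit their regularity.

\begin{lemma}\label{compact}
If $u$ is regular, $u^\nu \rightarrow u$ in $\C{U}$, and
$\epsilon_\nu \rightarrow 0$, then $u^\nu$ is $\epsilon_\nu$-regular for all
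large $\nu$.
\end{lemma}
\begin{proof}
Otherwise, along a subsequence, (\ref{ereg}) fails for a fixed $i$ at times that
converge to some $t$.
By Lemma~\ref{stable}, $\sigma_i(t) = \dot{\sigma}_i(t) = 0$ along $u$.
Let $Z = Z(t)$ be the index set for $u$.
At the times of failure, $\theta_k = \sgn \sigma_k$ for $k \notin Z$ and large
$\nu$.
For $k \in Z$, we have
$\tau |\theta_k R_{ik}| + |\hat{R}_{ik}| \le |R_{ik}|$.
Hence, at those times,
\[
2\epsilon_\nu > \Gamma_i \ge R_{ii} - \sum_{k \in Z, \, k \ne i} |R_{ik}|
- \tau \Big| A_i + \sum_{k \notin Z} R_{ik} \sgn \sigma_k \Big| .
\]
By (\ref{reg}), the right side has a positive limit, a contradiction.
\end{proof}

Define the gap
\[
G(u) = \sum_i \int_0^T (\sigma_i u_i + |\sigma_i|) .
\]
It is continuous on $\C{U}$ and vanishes exactly at the extremals.
Given $u = u_\mu$, let $\bar{u}_i = -\sgn \sigma_i$ and $\bar{\mu} = \mu(\bar{u})$,
so that $\langle \sigma, \bar{u} - u \rangle = -G(u)$.
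Both $\|\bar{u} - u\|_h$ and $\|\bar{\mu} - \mu\|$ are at most $c$.
By (\ref{taylor}), (\ref{gamma}), and (\ref{Vexp}), there is a constant
$c_2 \ge \max G$ such that for $\lambda \in [0,1]$,
\begin{eqnarray}
J(u + \lambda(\bar{u} - u)) &\le& V(\mu) - \lambda G(u) + c_2 \lambda^2,
\label{Jstep} \\
V(\mu + \lambda(\bar{\mu} - \mu)) &\le& V(\mu) - \lambda G(u)
+ c_2 \lambda (h + \lambda)/\epsilon . \label{Vstep}
\end{eqnarray}
Take $c_0$ small enough that $2c_2 h/\epsilon \le \epsilon$.

\begin{theorem}\label{global}
Suppose that Smoothness and Solvability hold, $J_0 \ge \min J$, and every
extremal with $J(u) \le J_0$ is regular.
There is $\epsilon_0 > 0$ such that if $\epsilon \le \epsilon_0$ and
$h \le c_0\epsilon^4$, then $\min V = \min J$, and $\mu \mapsto u_\mu$ is a
bijection
\begin{itemize}
\item[{\rm (a)}]
from the stationary points of $V$ with $V \le J_0$ onto the extremals with
$J \le J_0$, and
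\item[{\rm (b)}]
from the local minimizers of $V$ with $V \le J_0$ onto the strong local
minimizers of $(\ref{CP})$ with $J \le J_0$.
Strict minimizers correspond to strict minimizers.
\end{itemize}
\end{theorem}
\begin{proof}
We claim that for all sufficiently small $\epsilon$,
\begin{equation}\label{near}
J(u) \le J_0 \mbox{ and } G(u) \le \epsilon \quad \mbox{imply that } u
\mbox{ is $\epsilon$-regular.}
\end{equation}
If not, there are counterexamples $u^\nu$ with $\epsilon_\nu \rightarrow 0$.
A subsequence converges in $\C{U}$.
Its limit is an extremal with cost at most $J_0$, so it is regular.
This contradicts Lemma~\ref{compact}.

By (\ref{near}), the extremals with $J \le J_0$ are $\epsilon$-regular.
If $\mu$ is stationary, then letting $\lambda$ tend to zero in (\ref{Vstep})
gives $G(u_\mu) \le c_2 h/\epsilon \le \epsilon$.
Hence $u_\mu$ is $\epsilon$-regular if $V(\mu) \le J_0$.
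Theorem~\ref{exact} now gives (a) and (b).
A global minimizer of $J$ is an extremal with cost at most $J_0$, so it lies in
$\C{M}$ and the minimum values agree.
\end{proof}

The extremals in Theorem~\ref{global} need not be isolated, and nothing is
assumed about their second variations beyond (\ref{reg}).

In some problems, regularity can be verified without knowing any extremal.
Let $m = 1$ and $\tau = 0$, and suppose that $R \ge \epsilon$ along every
trajectory.
For small $\epsilon$, this holds for a linear initial-value problem with constant
input vector $g$ and a running cost $L(x)$, adjoined as a state, that satisfies
$g^{\sf T} \nabla^2 L(x) g > 0$.
Then every control is regular, $\hat{A} = A$, and $\hat{R} = R$.
By Lemma~\ref{cell}, a minimizer of $J$ with prescribed moments lies in $\C{M}$, so
\[
V(\mu) = \min \{ J(u) : u \in \C{U}, \; \mu(u) = \mu \} .
\]
If $J$ is also convex, then (\ref{SP}) is a finite dimensional convex program.

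We close this section by showing that switch points must be added inside the
singular arcs if Theorem~\ref{exact}(c) is to hold.
The obstruction is the classical one of a conjugate point.
Let $T = 6$ and
\[
\dot{x}_1 = x_2, \quad \dot{x}_2 = u, \quad \dot{x}_3 = (x_2^2 - x_1^2)/2,
\quad x(0) = (1/2, -1, 0).
\]
Let $u^* = 0$ on $(1,5)$ and $u^* = 1$ elsewhere, so that $x_1 = x_2 = 0$ on
$[1,5]$.
Let $p^*$ solve the costate differential equation with $p^* = (0,0,1)$ on $[1,5]$,
and take
\[
C(x) = p^*(6) x + \Lambda [ (x_1 - 1/2)^2 + (x_2 - 1)^2 ] .
\]
Here $\ddot{\sigma} = -x_1 - u$ and $0 \le x_1 \le 1/2$ along $u^*$, so $u^*$ is a
regular extremal.
The usual switch point problem has the arcs $u = 1$, $u = -x_1$, $u = 1$, and is
stationary at $(s_1,s_2) = (1,5)$.
The Jacobian of $(x_1(T), x_2(T))$ with respect to $(s_1,s_2)$ has determinant
$\pm \sin 4 \ne 0$.
The Hessian of the cost is therefore positive definite for large $\Lambda$.
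Since the singular arc is longer than half a period of $\sin t$, there is a
smooth $\chi$ with compact support in $(1,5)$ and
$\int (\dot{\chi}^2 - \chi^2) < 0$.
For small $\lambda \ne 0$, the control $u^* + \lambda \ddot{\chi}$ is admissible
and changes the cost by $(\lambda^2/2) \int (\dot{\chi}^2 - \chi^2) < 0$.
Thus $u^*$ passes the usual test without being locally optimal.
By Theorem~\ref{exact}, it is not a local minimizer of (\ref{SP}) when $\epsilon$
is small.

\section{Algorithms}
\label{algorithms}
The control $u_\mu$ can be computed by iterating $\C{T}_\mu$ from any element of
$\C{U}$.
Each iteration needs one state, one costate, and $mN$ independent projections.
When $\tau = 1$, the projections are explicit.
Indeed, (\ref{beta}) gives $|\dot{\psi}_{ij}| \le 1$ for small $c_0$.
The pointwise median of $\underline{y}_a$, $\psi_{ij} + \lambda$, and
$\overline{y}_a$ then lies in $K_a$, so it equals $P_a(\psi_{ij} + \lambda)$.
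The shift $\lambda$ in (\ref{shift}) solves one monotone scalar equation.

The following modification of the conditional gradient method \cite{FrankWolfe56}
works entirely within $\C{D}$.
Given $\mu^k$, compute $u^k = u_{\mu^k}$, the gap $G_k = G(u^k)$, and the
associated $\bar{\mu}$ and $\pi$.
Stop if $G_k = 0$.
Otherwise, for $\lambda = 1, 1/2, 1/4, \ldots$, test the two points
\begin{equation}\label{trial}
\mu^k + \lambda(\bar{\mu} - \mu^k) \quad \mbox{and} \quad
\pi(\mu^k + \lambda(\bar{\mu} - \mu^k)).
\end{equation}
Accept as $\mu^{k+1}$ the first one for which $V \le V(\mu^k) - \lambda G_k/4$.

\begin{theorem}\label{descent}
Under the hypotheses of Theorem~$\ref{global}$, let $\epsilon \le \epsilon_0$,
$h \le c_0\epsilon^4$, and $V(\mu^0) \le J_0$.
Then each line search terminates, and
\[
\sum_k G_k^2 \le \frac{32 c_2}{\epsilon} (V(\mu^0) - \min J).
\]
Either the method stops at an extremal, or the distance in $\C{U}$ from $u^k$ to
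the set of extremals tends to zero.
If $\tau = 1$, the distance in $L^1$ also tends to zero.
\end{theorem}
\begin{proof}
We show that the line search succeeds whenever
$\lambda \le \epsilon G_k/(4c_2)$.
If $G_k \ge 2c_2 h/\epsilon$, the first point in (\ref{trial}) is acceptable by
(\ref{Vstep}).
Otherwise $G_k \le \epsilon$, and $u^k$ is $\epsilon$-regular by (\ref{near}).
For a pair of type~1,
$\sigma_i u_i^k + |\sigma_i| \ge \epsilon |u_i^k - e_{ij}|$, so
$\Delta(u^k) \le G_k/\epsilon$.
For $v = u^k + \lambda(\bar{u} - u^k)$ and small $c_0$, it follows that
\[
d(u^k, v) + \Delta(v) + 2h \le c\lambda + G_k/\epsilon + 2h
\le ch/\epsilon^2 \le r .
\]
By Lemma~\ref{compare} and (\ref{Jstep}), the second point in (\ref{trial}) is
acceptable.

The accepted step is thus at least $\epsilon G_k/(8c_2)$, and the cost decreases
by at least $\epsilon G_k^2/(32c_2)$.
Summation gives the bound.
If the method does not stop, then $G_k \rightarrow 0$, and every limit point of
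the $u^k$ in the compact set $\C{U}$ is an extremal.
When $\tau = 1$, Lemma~\ref{arcs} and the Lipschitz continuity of the feedback
bound the total variation of the controls in $\C{M}$.
Hence every subsequence that converges in $\C{U}$ also converges in $L^1$.
\end{proof}

\section{Conclusions}
For control-affine boundary-value problems that satisfy Smoothness and
Solvability and have regular extremals, two switch points per control and mesh
interval reproduce the extremals and the strong local minimizers exactly.
The sequence of arcs is then an output of the optimization.
Two choices make this possible: the singular feedback is evaluated at the true
costate, and moments are used as coordinates in place of the switch points.

The analysis does not cover noncommuting control fields, simultaneous singular
arcs without diagonal dominance, state constraints, or more than $n$ boundary
conditions.
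Singular arcs of higher order, and the chattering that often accompanies them,
violate (\ref{reg}).
The restriction $h \le c_0\epsilon^4$ is sufficient but has not been optimized,
and the method of Section~\ref{algorithms} has not been tested numerically.

\begin{thebibliography}{10}

\bibitem{AghaeeHager21}
{\sc M.~Aghaee and W.~W. Hager}, {\em The switch point algorithm},
SIAM J. Control Optim., 59 (2021), pp.~2570--2593.

\bibitem{ASZ02}
{\sc A.~A. Agrachev, G.~Stefani, and P.~Zezza}, {\em Strong optimality for a
bang-bang trajectory}, SIAM J. Control Optim., 41 (2002), pp.~991--1014.

\bibitem{AmannZehnder80}
{\sc H.~Amann and E.~Zehnder}, {\em Nontrivial solutions for a class of
nonresonance problems and applications to nonlinear differential equations},
Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 7 (1980), pp.~539--603.

\bibitem{ABDL12}
{\sc M.~S. Aronna, J.~F. Bonnans, A.~V. Dmitruk, and P.~A. Lotito},
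{\em Quadratic order conditions for bang-singular extremals},
Numer. Algebra Control Optim., 2 (2012), pp.~511--546.

\bibitem{ABM13}
{\sc M.~S. Aronna, J.~F. Bonnans, and P.~Martinon}, {\em A shooting algorithm
for optimal control problems with singular arcs}, J. Optim. Theory Appl., 158
(2013), pp.~419--459.

\bibitem{Axelsson08}
{\sc H.~Axelsson, Y.~Wardi, M.~Egerstedt, and E.~I. Verriest}, {\em Gradient
descent approach to optimal mode scheduling in hybrid dynamical systems},
J. Optim. Theory Appl., 136 (2008), pp.~167--186.

\bibitem{BrezisStrauss73}
{\sc H.~Brezis and W.~A. Strauss}, {\em Semi-linear second-order elliptic
equations in $L^1$}, J. Math. Soc. Japan, 25 (1973), pp.~565--590.

\bibitem{CrowRao26}
{\sc A.~M. Crow and A.~V. Rao}, {\em Method for solving singular optimal control
problems via costate augmentation and direct collocation}, arXiv:2612.46567.

\bibitem{Felgenhauer16}
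{\sc U.~Felgenhauer}, {\em Discretization of semilinear bang-singular-bang
control problems}, Comput. Optim. Appl., 64 (2016), pp.~295--326.

\bibitem{FrankWolfe56}
{\sc M.~Frank and P.~Wolfe}, {\em An algorithm for quadratic programming},
Naval Res. Logist. Quart., 3 (1956), pp.~95--110.

\bibitem{Goh66}
{\sc B.~S. Goh}, {\em Necessary conditions for singular extremals involving
multiple control variables}, SIAM J. Control, 4 (1966), pp.~716--731.

\bibitem{Hager23}
{\sc W.~W. Hager}, {\em Extension of switch point algorithm to boundary-value
problems}, arXiv:2307.09722, 2023.

\bibitem{KorytowskiSzymkat16}
{\sc A.~Korytowski and M.~Szymkat}, {\em On convergence of the Monotone
Structural Evolution}, Control Cybernet., 45 (2016), no.~4.

\bibitem{KreinNudelman77}
{\sc M.~G. Krein and A.~A. Nudel'man}, {\em The Markov Moment Problem and
Extremal Problems}, American Mathematical Society, Providence, RI, 1977.

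\bibitem{Maurer05}
{\sc H.~Maurer, C.~B\"uskens, J.-H.~R. Kim, and C.~Y. Kaya}, {\em Optimization
methods for the verification of second order sufficient conditions for
bang--bang controls}, Optim. Control Appl. Methods, 26 (2005), pp.~129--156.

\bibitem{Milnor63}
{\sc J.~Milnor}, {\em Morse Theory}, Princeton University Press, Princeton, NJ,
1963.

\bibitem{PagerRao22}
{\sc E.~R. Pager and A.~V. Rao}, {\em Method for solving bang-bang and singular
optimal control problems using adaptive {Radau} collocation}, Comput. Optim.
Appl., 81 (2022), pp.~857--887.

\bibitem{PoggioliniStefani18}
{\sc L.~Poggiolini and G.~Stefani}, {\em Strong local optimality for a
bang-bang-singular extremal: the fixed-free case}, SIAM J. Control Optim., 56
(2018), pp.~2274--2294.

\bibitem{Vossen10}
{\sc G.~Vossen}, {\em Switching time optimization for bang-bang and singular
controls}, J. Optim. Theory Appl., 144 (2010), pp.~409--429.

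\bibitem{Yang26}
{\sc S.~Yang, V.~Guillemet, B.~El~Rawas, M.~Unser, and C.~N. Jones},
{\em Exact finite-dimensional reduction of waypoint-constrained trajectory
optimization for feedback-linearizable systems}, arXiv:2611.41537.

\end{thebibliography}

\end{document}
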